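# Sharp bounds for the least uniform partition into many large blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much structure discrete projection pursuit can find in noise when the projections have many large blocks. A set of $n$ points is partitioned in various ways into $m$ blocks of size $c$, with no block used twice and $\sqrt{n/\log n}\ll c\ll n$. Suppose $m^{(\alpha+o(1))c}$ blocks are used in all. For a probability drawn uniformly from the simplex, we show that the $\ell_1$ distance from the least uniform projection to uniformity is asymptotically between $\alpha$ and $\sqrt\alpha$ times $\sqrt{2(\log m)/m}$. Every constant in $[\alpha,\sqrt\alpha]$ occurs, and it occurs for block designs if $n$ is a prime power. In this range, every Baranyai resolution of the $c$-sets has constant $1$. The same results, rescaled, hold for samples of size $b\gg c\log m$ from the uniform distribution.

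*AMS subject classifications:* 60C05, 60G15, 62K10, 44A12.

*Keywords and phrases:* Baranyai's theorem, discrete Radon transform, Gaussian width, least uniform partition, projection pursuit.

## 1. Introduction

Projection pursuit, in the form given by Friedman and Tukey [10], searches many low dimensional views of a data set for an unusual one. Diaconis and Freedman [8] explained what the usual view of Euclidean data looks like. Diaconis and Salzman [9] built a theory for data on a finite set. There a view is a partition into blocks of equal size, and a *projection base* is a collection of such partitions with no block repeated. The analyst looks for the partition along which the data are least uniform.

Any large search finds something, even in noise. Diaconis and Salzman measured this effect at two extremes. If the logarithm of the number of blocks is small compared with the block size, every projection of a random probability is nearly uniform [9, Theorem 5.1]. If all splits into two halves are allowed, the largest $\ell_1$ discrepancy tends to $\log2$ [9, Corollary 5.3]. For the class of all $c$-sets, they remark that the discrepancy stays away from zero when $c$ is a fixed fraction of $n$.

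Our aim is to find the best possible bounds for large bases between these extremes. Let the base $\mathcal Y$ have $m=n/c$ blocks in each partition, where $\sqrt{n/\log n}\ll c\ll n$. Suppose $\log|\mathcal Y|/(c\log m)\to\alpha$; necessarily $0\le\alpha\le1$. We prove that the largest discrepancy $D$ of a random probability satisfies

$$\alpha-o_p(1)\ \le\ \frac{D}{\sqrt{2(\log m)/m}}\ \le\ \sqrt\alpha+o_p(1), \tag{1}$$

and that every limit allowed by (1) occurs. The upper bound is a routine union bound. The main result is the lower bound, which holds however the blocks are chosen and however they are grouped into partitions. When $\alpha=1$ the two bounds meet.

Section 2 sets up the problem and replaces the noise by Gaussian noise. Section 3 proves a Gaussian lower bound whose error term depends only on $m$. Section 4 deduces (1), treats the class of all $c$-sets, and constructs the examples. The Gaussian approximation is proved in an Appendix.

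Apart from [9], the closest earlier work is that of Talagrand [14] and Barvinok and Samorodnitsky [3]. They bound the largest random weight of a set in a family in terms of the size of the family, and [3] finds the extremal families. In our setting a single block can contribute only $O_p((\log m)/m)$, the square of the scale in (1). Many blocks of one partition must therefore deviate together. Nothing is assumed about the joint behavior of these blocks, so the overlap estimates used in second moment arguments, such as that of Niles-Weed and Zadik [12], are not available. For spurious structure in Euclidean projection pursuit, see Bickel, Kur and Nadler [4].

Several tools are borrowed. Comparing noise with a planted model is a standard device; see Achlioptas and Coja-Oghlan [1]. Pathak and Zhivotovskiy [13] develop and survey the use of metric projections and information inequalities for Gaussian widths. Our use of reverse hypercontractivity to bound information from below follows Liu, van Handel and Verdú [11]. The new ingredients are a way of thinning the planted signal and a way of locating a block by reversing its sign.

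## 2. Projection bases and noise

This section fixes notation and collects what is needed later. Logarithms are natural, $|z|$ is the Euclidean norm of a vector $z$, and $C$ denotes an absolute constant that may change from line to line.

Let $\mathcal X=\{1,\dots,n\}$, where $n=mc$ and $m\ge3$. As in [9], a projection base is a class $\mathcal Y$ of $c$-subsets of $\mathcal X$, divided into classes $p_1,\dots,p_j$, each of which partitions $\mathcal X$. The Radon transform of $f$ is $\bar f(y)=\sum_{x\in y}f(x)$. For a probability $f$, the discrepancy of the least uniform partition is

$$D(f)=\max_i\sum_{y\in p_i}\Big|\bar f(y)-\frac1m\Big|.$$

Put

$$L=c\log m,\qquad \tau=\sqrt{\frac{2\log m}{m}},\qquad \alpha(\mathcal Y)=\frac{\log|\mathcal Y|}{L}.$$

Thus $\tau^2n=2L$. Since $\binom nc\le(em)^c$, we have $\alpha(\mathcal Y)\le1+1/\log m$.

**Example 2.1.** Baranyai [2] proved that whenever $c$ divides $n$, the class of all $c$-sets can be divided into $\binom{n-1}{c-1}$ partitions of $\mathcal X$. Call any such division a *resolution*. Since $\binom nc\ge m^c$, a resolution has $1\le\alpha(\mathcal Y)\le1+1/\log m$.

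### 2.1. Two models of noise

We use both of the models in [9].

- *The simplex model:* $f$ is uniform on the simplex of probabilities on $\mathcal X$. In this model we set $b=n$.
- *The sampling model:* $f$ is the empirical distribution of $b$ independent uniform points of $\mathcal X$.

Let $V$ be the set of vectors in $\{-1,1\}^n$ that are constant on each block of some $p_i$. With $Z$ a standard Gaussian vector, define

$$N(z)=\max_i\sum_{y\in p_i}|\bar z(y)|=\max_{v\in V}\langle v,z\rangle,\qquad G(\mathcal Y)=\frac{\mathbf EN(Z)}{\tau n}.$$

We have $\log|V|\le\log|\mathcal Y|+m$. The usual bound $\mathbf EN(Z)\le\sqrt{2n\log|V|}$ therefore gives

$$G(\mathcal Y)\le\sqrt{\alpha(\mathcal Y)+m/L}. \tag{2}$$

The following reduction is proved in the Appendix.

**Proposition 2.2.** *Suppose $L\ge m$. In either model there is a nonrandom number $G'$ such that*

$$\mathbf E\Big|\sqrt{\frac b{2L}}\,D(f)-G'\Big|\le\sqrt{\frac2L},\qquad |G'-G(\mathcal Y)|\le C\Big(\frac{L}{\min(n,b)}\Big)^{1/6}.$$

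### 2.2. The information in a block

Let $A$ be uniform on $\mathcal Y$. Call numbers $\ell_x(y)\in[0,\log m]$, defined for $x\in y\in\mathcal Y$, *admissible weights* if

$$\mathbf E\prod_{x\in A}\big(1+t_xe^{\ell_x(A)}\big)\le\prod_{x\in\mathcal X}(1+t_x)\qquad\text{for all }t\in[0,\infty)^n. \tag{3}$$

One may think of $\ell_x(y)$ as the information needed to learn that $x$ belongs to $y$.

**Lemma 2.3.** *Every projection base has admissible weights with*

$$\mathbf E\sum_{x\in A}\ell_x(A)\ge\log|\mathcal Y|-2c.$$

*Proof.* Let $q_x=\mathbf P(x\in A\mid A\cap\{1,\dots,x-1\})$ and $\ell_x=\min\{\log(1/q_x),\log m\}$. Given $A\cap\{1,\dots,x-1\}$, the factor $1+\mathbf 1_{x\in A}t_xe^{\ell_x}$ has mean at most $1+t_x$. Successive conditioning gives (3).

The chain rule for entropy says that

$$\log|\mathcal Y|=\sum_x\mathbf E\Big[q_x\log\frac1{q_x}+(1-q_x)\log\frac1{1-q_x}\Big].$$

The first term in brackets is at most $q_x\ell_x+1/m$, and the second is at most $q_x$. Now use $n/m=c$ and $\sum_x\mathbf Eq_x=c$. $\square$

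Write $I(\cdot\,;\cdot)$ for mutual information. Write $\mathrm{KL}(U\|Z)$ for the relative entropy of the law of $U$ with respect to that of $Z$.

**Lemma 2.4.** *Let $\ell$ be admissible. If $t$ is a bounded random vector in $[0,\infty)^n$, jointly distributed with $A$, then*

$$I(A;t)\ge\mathbf E\sum_{x\in A}\log\big(1+t_xe^{\ell_x(A)}\big)-\mathbf E\sum_{x\in\mathcal X}t_x.$$

*Proof.* Write the right side as $\mathbf Eh(A,t)$. By (3), $e^h$ has mean at most $1$ under the product of the marginal laws. Apply the variational formula for relative entropy. $\square$

### 2.3. Three Gaussian facts

First, let $\omega$ take finitely many values, and let $Z$ be independent of it. For any vector $\mu=\mu(\omega)$,

$$I(\omega;\mu+Z)+\mathrm{KL}(\mu+Z\|Z)=\tfrac12\mathbf E|\mu|^2. \tag{4}$$

This is the chain rule for relative entropy.

Second, if $\Phi$ is $\Lambda$-Lipschitz, then for any random vector $U$,

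$$\mathbf E\Phi(U)-\mathbf E\Phi(Z)\le\Lambda\sqrt{2\,\mathrm{KL}(U\|Z)}. \tag{5}$$

This is the transportation form of Gaussian concentration; see [6].

Third, let $\zeta,\zeta'$ be independent standard Gaussian vectors, let $F$ be measurable with values in $[0,1]$, and let $0<\epsilon<1$. Then

$$\mathbf E_\zeta\log\mathbf E_{\zeta'}F\big(\sqrt{1-\epsilon}\,\zeta+\sqrt\epsilon\,\zeta'\big)\ \ge\ \frac1\epsilon\log\mathbf EF(\zeta)^\epsilon\ \ge\ \frac1\epsilon\log\mathbf EF(\zeta). \tag{6}$$

The first inequality is Borell's reverse hypercontractive inequality [5], with exponents $0$ and $\epsilon$.

## 3. Large bases find structure in noise

The theorem of this section holds for every block size, and makes no assumption about how the blocks are grouped into partitions. Put

$$\delta(m)=\Big(\frac{\log\log m}{\log m}\Big)^{1/4}.$$

**Theorem 3.1.** *For every projection base with $m\ge3$, and all admissible weights,*

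$$G(\mathcal Y)\ge\frac1c\,\mathbf E\sum_{x\in A}\sqrt{\frac{\ell_x(A)}{\log m}}-C\delta(m). \tag{7}$$

*In particular, $G(\mathcal Y)\ge\alpha(\mathcal Y)-C\delta(m)$.*

Here is the plan. Choose a partition at random and add to $Z$ a signal with a random sign on each block. This makes $N$ large. Next, remove the signal from points where it does little to increase a smoothed version of $N$. The gradient at a surviving point responds when the sign of its block is reversed, and this lets an observer place the point on a short list for that block. Such lists carry so much information that the first term of (4) nearly exhausts the right side. By (5), the thinned signal then has little effect, so $N(Z)$ was already large.

*Proof.* The last assertion follows from (7), Lemma 2.3, and the inequality $\sqrt t\ge t$ on $[0,1]$.

Call the first term on the right of (7) $\theta$. Since $\theta\le1$ and $G(\mathcal Y)\ge0$, we may assume that $G(\mathcal Y)\le1$ and that $m$ exceeds a suitable absolute constant. Set

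$$K=\Big\lfloor\sqrt{\frac{\log m}{10\log\log m}}\Big\rfloor,\qquad \epsilon=\frac1K,\qquad M=4(1+K^2)^{2K},$$

$$Q=2MK^2,\qquad \sigma=\frac{M}{\epsilon m}.$$

For large $m$ we have $\epsilon\le1/2$ and

$$1+\log Q+2K\log K\le10K\log K\le\epsilon\log m. \tag{8}$$

In particular $Q\le m$, so $\sigma\le\epsilon$.

*Step 1: Smoothing.* Let $W\subset[-1,1]^n$ be the convex hull of $V$, and define

$$\Phi(z)=\max_{w\in W}\Big\{\langle w,z\rangle-\frac{\epsilon\tau}2|w|^2\Big\}.$$

Then $\Phi\le N$, and $\Phi$ is convex and differentiable. Its gradient $\phi(z)$ is the point of $W$ nearest to $z/(\epsilon\tau)$. Hence $\Phi$ is $\sqrt n$-Lipschitz and $\phi$ is $(\epsilon\tau)^{-1}$-Lipschitz.

Almost everywhere, the Jacobian $\phi'$ is symmetric with eigenvalues in $[0,(\epsilon\tau)^{-1}]$. For fixed $\mu\in\mathbb R^n$, Gaussian integration by parts gives

$$\mathbf E\|\phi'(\mu+Z)\|_{\mathrm{HS}}^2\le\frac{\mathbf E\operatorname{tr}\phi'(\mu+Z)}{\epsilon\tau}=\frac{\mathbf E\langle Z,\phi(\mu+Z)\rangle}{\epsilon\tau}\le\frac{\mathbf EN(Z)}{\epsilon\tau}\le\frac n\epsilon.$$

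Let $r=1-\sigma$ and $Z'=rZ+\sqrt{1-r^2}\,Z''$, where $Z''$ is an independent copy of $Z$. Expanding in Hermite polynomials and using $1-r^k\le k\sigma$, we obtain

$$\mathbf E|\phi(\mu+Z)-\phi(\mu+Z')|^2\le2\sigma\,\mathbf E\|\phi'(\mu+Z)\|^2_{\mathrm{HS}}\le\frac{2\sigma n}\epsilon. \tag{9}$$

*Step 2: Planting and thinning.* Choose one of $p_1,\dots,p_j$ uniformly, and list its blocks in uniformly random order as $A_1,\dots,A_m$. Each $A_s$ is uniform on $\mathcal Y$. Let $a_1,\dots,a_m$ be independent fair signs, and put $\omega=(A_1,\dots,A_m,a_1,\dots,a_m)$. All Gaussian noise vectors below are independent of $\omega$.

Write $\omega^s$ for $\omega$ with $a_s$ reversed. Let $s(x)$ be the index of the block containing $x$, and abbreviate $\ell_x(A_{s(x)})$ to $\ell_x$. Let $\psi$ equal $0$ on $(-\infty,\epsilon]$, equal $1$ on $[2\epsilon,\infty)$, and be linear in between.

Starting from $u^0_x=\sqrt{\ell_x/\log m}$, define functions of $\omega$ recursively by

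$$\begin{aligned}
\mu^k_x&=\tau a_{s(x)}u^k_x, & g^k&=\mathbf E_Z\,\phi(\mu^k+Z),\\
d^k_x(\omega)&=\tfrac12a_{s(x)}\big(g^k_x(\omega)-g^k_x(\omega^{s(x)})\big),\qquad & u^{k+1}_x&=u^k_x\,\psi(d^k_x).
\end{aligned}$$

Then $0\le u_x^{k+1}\le u_x^k\le1$. Reversing $a_{s(x)}$ leaves $d^k_x$ unchanged, and by induction it leaves $u^k_x$ unchanged.

We first show that thinning costs little. Taking $w_x=a_{s(x)}$ in the definition of $\Phi$ gives

$$\mathbf E\Phi(\mu^0+Z)\ge(\theta-\epsilon/2)\tau n.$$

By convexity,

$$\begin{aligned}
\mathbf E\Phi(\mu^k+Z)-\mathbf E\Phi(\mu^{k+1}+Z)&\le\tau\sum_x\mathbf E\big[a_{s(x)}g^k_x\,(u^k_x-u^{k+1}_x)\big]\\
&=\tau\sum_x\mathbf E\big[d^k_x\,(u^k_x-u^{k+1}_x)\big]\\
&\le2\epsilon\tau\sum_x\mathbf E(u^k_x-u^{k+1}_x).
\end{aligned}$$

The equality comes from averaging over $a_{s(x)}$. The last line holds because $u_x^{k+1}=u_x^k$ whenever $d_x^k\ge2\epsilon$. Summing over the steps shows that, for every $k$,

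$$\mathbf E\Phi(\mu^k+Z)\ge(\theta-3\epsilon)\tau n. \tag{10}$$

Next we control the dependence of $\mu^k$ on the signs. For a vector valued function $h$ of $\omega$, put

$$\|h\|_*^2=\sum_{s=1}^m\mathbf E|h(\omega)-h(\omega^s)|^2.$$

Clearly $\|\mu^0\|_*^2\le4\tau^2n$. With the blocks held fixed, the operation $h\mapsto\frac12a_s(h(\omega)-h(\omega^s))$ is a contraction on $L^2$ of the signs. It commutes with reversal of any other sign, and its output does not depend on $a_s$. Applying this to each coordinate gives

$$\|d^k\|_*\le\|g^k\|_*\le(\epsilon\tau)^{-1}\|\mu^k\|_*.$$

Since $\mu^{k+1}_x=\mu^k_x\psi(d^k_x)$ and $|\mu^k_x|\le\tau$,

$$\|\mu^{k+1}\|_*\le\|\mu^k\|_*+\frac\tau\epsilon\|d^k\|_*\le(1+K^2)\|\mu^k\|_*.$$

Therefore

$$\|\mu^k\|_*^2\le M\tau^2n\qquad(0\le k\le K). \tag{11}$$

The nonnegative numbers $\mathbf E\sum_x(u^k_x-u^{k+1}_x)$, for $0\le k<K$, have sum at most $n$. Fix a $k$ for which this number is at most $\epsilon n$. Write $\mu=\mu^k$ and $d=d^k$, and put

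$$B=B(\omega)=\{x:d_x>\epsilon\},\qquad H=\frac1m\,\mathbf E\sum_{x\in B}\ell_x.$$

Off $B$ we have $u^{k+1}_x=0$, so $\mathbf E\sum_{x\notin B}(u^k_x)^2\le\epsilon n$. On $B$ we use $(u^k_x)^2\le\ell_x/\log m$. Together these give

$$\tfrac12\mathbf E|\mu|^2\le H+\epsilon L. \tag{12}$$

*Step 3: Locating a block.* We claim that

$$I(\omega;\mu+Z)\ge H-11\epsilon L. \tag{13}$$

For each $s$, define

$$\Delta_s=\mu(\omega^s)-\mu(\omega),\qquad \eta_s=\frac{\Delta_s+\sigma\mu}{\sqrt{1-r^2}},\qquad \nu_s=(\mu,\eta_s)\in\mathbb R^{2n}.$$

Thus $r\mu+\sqrt{1-r^2}\,\eta_s=\mu(\omega^s)$. Write $\operatorname{av}_s$ for the average over $1\le s\le m$. By (11),

$$\operatorname{av}_s\mathbf E|\Delta_s|^2\le M\tau^2c=2\epsilon\sigma L. \tag{14}$$

Since $1-r^2\ge\sigma$ and $|\mu|^2\le2L$, it follows that

$$\operatorname{av}_s\mathbf E|\eta_s|^2\le4\epsilon L+4\sigma L\le8\epsilon L.$$

Consider the observation $O_s=\nu_s+\sqrt{1-\epsilon}\,\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^{2n}$. We show that it carries little more information than $\mu+Z$. Let $\kappa^2=\epsilon/(1-\epsilon)$, so $\kappa^2\le2\epsilon\le1$. Given $\omega$, the vector $O_s$ has the same law as

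$$(1-\epsilon)\big[(\nu_s+\zeta_1)+\kappa(\kappa\nu_s+\zeta_2)\big],$$

with $\zeta_1,\zeta_2$ independent standard Gaussian vectors. It can therefore be computed from observations of $\mu$, $\eta_s$ and $\kappa\nu_s$, each in its own standard Gaussian noise. Mutual information is subadditive over observations that are independent given $\omega$. Bounding the last two contributions by (4), we get

$$\begin{aligned}
\operatorname{av}_sI(\omega;O_s)&\le I(\omega;\mu+Z)+\frac{1+\kappa^2}2\operatorname{av}_s\mathbf E|\eta_s|^2+\frac{\kappa^2}2\mathbf E|\mu|^2\\
&\le I(\omega;\mu+Z)+10\epsilon L.
\end{aligned} \tag{15}$$

We now use $O_s$ to locate $A_s\cap B$. Define nonrandom functions $F_x:\mathbb R^{2n}\to[0,1]$ by

$$F_x(z_1,z_2)=\tfrac14\Big(\phi_x(z_1)-\phi_x\big(rz_1+\sqrt{1-r^2}\,z_2\big)\Big)^2.$$

Writing $\zeta=(Z,Z'')$, we have

$$F_x(\nu_s+\zeta)=\tfrac14\big(\phi_x(\mu(\omega)+Z)-\phi_x(\mu(\omega^s)+Z')\big)^2.$$

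Jensen's inequality gives

$$\mathbf E[F_x(\nu_s+\zeta)\mid\omega]\ge d_x^2>\epsilon^2\qquad(x\in A_s\cap B). \tag{16}$$

On the other hand, (9), (14) and the Lipschitz bound on $\phi$ give

$$\operatorname{av}_s\mathbf E\sum_xF_x(\nu_s+\zeta)\le\frac{\sigma n}\epsilon+\frac{\operatorname{av}_s\mathbf E|\Delta_s|^2}{2\epsilon^2\tau^2}\le\frac32MK^2c\le Qc. \tag{17}$$

With $\zeta'$ a further independent standard Gaussian vector, put

$$t^s_x=Q^{-1}\,\mathbf E_{\zeta'}F_x(O_s+\sqrt\epsilon\,\zeta').$$

The vector $t^s$ is a function of $O_s$ alone. By (17), $\operatorname{av}_s\mathbf E\sum_xt^s_x\le c$. For fixed $\omega$, apply (6) to $F_x(\nu_s+\cdot)$ and use (16). This gives

$$\mathbf E[\log t^s_x\mid\omega]\ge-\log Q-2K\log K\qquad(x\in A_s\cap B).$$

Now apply Lemma 2.4 to $A_s$ and $t^s$. Discard the nonnegative terms with $x\notin B$, and use $\log(1+te^\ell)\ge\ell+\log t$ for the others:

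$$I(\omega;O_s)\ge I(A_s;t^s)\ge\mathbf E\sum_{x\in A_s\cap B}(\ell_x+\log t^s_x)-\mathbf E\sum_xt^s_x.$$

Averaging over $s$ and using (8), we find

$$\operatorname{av}_sI(\omega;O_s)\ge H-c(\log Q+2K\log K+1)\ge H-\epsilon L.$$

Together with (15), this proves (13).

*Step 4: Removing the signal.* By (4), (12) and (13),

$$\mathrm{KL}(\mu+Z\|Z)\le12\epsilon L.$$

Hence (5) and (10) give

$$\mathbf EN(Z)\ge\mathbf E\Phi(Z)\ge\mathbf E\Phi(\mu+Z)-\sqrt{24\epsilon nL}\ge\big(\theta-3\epsilon-\sqrt{12\epsilon}\big)\tau n.$$

Since $\sqrt\epsilon\le C\delta(m)$, this is (7). $\square$

## 4. The range of the least uniform partition

We return to the two models of Section 2.1. The theorems below concern sequences of parameters satisfying

$$m\to\infty,\qquad \frac{c\log m}m\to\infty,\qquad \frac b{c\log m}\to\infty. \tag{18}$$

The first two conditions say that $\sqrt{n/\log n}\ll c\ll n$. They allow $m$ to grow arbitrarily slowly. In the simplex model the third condition is automatic, and $\sqrt{2L/b}=\tau$.

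**Theorem 4.1.** *Assume (18), and consider any sequence of projection bases with $\alpha(\mathcal Y)\to\alpha$. In either model,*

$$\alpha-o_p(1)\le\frac{D(f)}{\sqrt{2c(\log m)/b}}\le\sqrt\alpha+o_p(1).$$

*Proof.* By Proposition 2.2, the middle term is $G(\mathcal Y)+o_p(1)$. Apply Theorem 3.1 and (2). $\square$

**Corollary 4.2.** *Assume (18). For every sequence of resolutions of the $c$-sets, in either model,*

$$D(f)=(1+o_p(1))\sqrt{\frac{2c\log(n/c)}b}.$$

*Proof.* Here $\alpha=1$, by Example 2.1. $\square$

**Remarks.**

- The estimates also apply when $m$ is fixed and $c\to\infty$. In the simplex model, for every sequence of resolutions, $|D(f)/\tau-1|\le C\delta(m)$ with probability tending to one. For large fixed $m$, this gives the size of the discrepancy discussed after Corollary 5.3 of [9].
- In the sampling model, Corollary 4.2 allows $b=o(n)$, so that most points are never observed. By contrast, for splits into halves the discrepancy stays away from zero when $b$ is proportional to $n$ [9, Theorem 5.4].

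The last theorem shows that neither side of Theorem 4.1 can be improved. Recall that $\mathcal Y$ is a *block design* if all points lie in equally many blocks and all pairs of points lie in equally many blocks. For the designs constructed below, the Radon transform is one to one by [9, Theorem 2.2].

**Theorem 4.3.** *Let $0\le\alpha\le1$ and $\alpha\le\theta\le\sqrt\alpha$. For any sequence of parameters satisfying (18), there are projection bases with $\alpha(\mathcal Y)\to\alpha$ such that, in either model,*

$$\frac{D(f)}{\sqrt{2c(\log m)/b}}\to\theta\quad\text{in probability.}$$

*If $n$ runs through prime powers, the bases can be taken to be block designs.*

*Proof.* By Proposition 2.2, it is enough to arrange that $\alpha(\mathcal Y)\to\alpha$ and $G(\mathcal Y)\to\theta$. We may assume $0<\alpha<\theta<\sqrt\alpha$. Such pairs are dense in the stated region, and the remaining pairs follow by a diagonal argument. Put

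$$\beta=\theta^2/\alpha,\qquad \gamma=\alpha^2/\theta^2,\qquad h=\lceil\beta c\rceil,\qquad g=\lceil m^\gamma\rceil.$$

Then $0<\beta,\gamma<1$, $\beta\gamma=\alpha$, and $\beta\sqrt\gamma=\sqrt{\alpha\beta}=\theta$. Note also that (18) implies $c\to\infty$ and $\log n=o(c)$.

*The construction.* Divide the labels $1,\dots,m$ into groups of size $g$, except that the last group has size between $g$ and $2g$. Divide $\mathcal X$ into a *core* $R_s$ of $c-h$ points for each label $s$, and a *pool* of $g'h$ points for each group, where $g'$ is the size of that group.

Take a resolution of the $h$-sets of each pool. Each has at least $J=\binom{gh-1}{h-1}$ partitions, with equality when $g'=g$. For $1\le i\le J$, form $p_i$ as follows. In every pool, assign the sets of the $i$th partition bijectively to the labels of the group, and join the set assigned to $s$ with $R_s$.

No $h$-set is used twice, so this defines a projection base. It has $|\mathcal Y|=(m/g)\binom{gh}h$ blocks. Since $g^h\le\binom{gh}h\le(eg)^h$, we have $\alpha(\mathcal Y)\to\beta\gamma=\alpha$.

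*The upper bound.* The pools contain $mh$ points in all. Treating pools and cores separately gives

$$\mathbf EN(Z)\le\sqrt{2mh\log|V|}+m\sqrt c.$$

Divide by $\tau n=\sqrt{2mcL}$ and use $m/L\to0$. The result is $\limsup G(\mathcal Y)\le\sqrt{\alpha\beta}=\theta$.

*The lower bound.* Put $\ell_x(y)=\log g$ if $x$ lies in a pool other than the last, and $\ell_x(y)=0$ otherwise. We verify (3) after conditioning on the group to which $A$ belongs. For the last group it is immediate.

For any other group, with pool $P$, the set $A\cap P$ is a uniform $h$-subset of $P$. So $\mathbf P(S\subset A)\le g^{-|S|}$ for every $S\subset P$. Expanding the product gives

$$\mathbf E\prod_{x\in A\cap P}(1+gt_x)\le\prod_{x\in P}(1+t_x).$$

The remaining factors have product at most $\prod_{x\notin P}(1+t_x)$. Thus the weights are admissible. Since $g=o(m)$, Theorem 3.1 gives

$$G(\mathcal Y)\ge\Big(1-\frac{2g}m\Big)\frac hc\sqrt{\frac{\log g}{\log m}}-C\delta(m)\to\beta\sqrt\gamma=\theta.$$

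*Block designs.* Let $n$ be a prime power. Identify $\mathcal X$ with the field $\mathbb F_n$ by a uniformly random bijection. Let $\Gamma$ be the doubly transitive group of the $n(n-1)$ invertible affine maps of $\mathbb F_n$. We show that, with probability tending to one, the classes $\pi\mathcal Y$, $\pi\in\Gamma$, are pairwise disjoint.

Every block with label $s$ contains $R_s$. It also lies in the set $T_s$ consisting of $R_s$ and its pool, and $|T_s|\le2gc$. If $\pi\ne\mathrm{id}$ maps a block to a block, then $\pi R_s\subset T_{s'}$ for some $s,s'$.

Such a $\pi$ has at most one fixed point, and each pair $\{z,\pi z\}$ meets at most two other pairs of this form. Hence there are $k=\lfloor(c-h-1)/3\rfloor$ disjoint pairs with $z\in R_s$, $\pi z\in T_{s'}$ and $z\neq\pi z$. For fixed $\pi,s,s'$, the probability of this is at most

$$\binom nk\Big(\frac cn\Big)^k\Big(\frac{2gc}{n-k}\Big)^k\le\Big(\frac{4ecg}{km}\Big)^k.$$

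Since $k\sim(1-\beta)c/3$ and $g=o(m)$, the right side is eventually at most $e^{-k}$. There are at most $n^2m^2=e^{o(c)}$ choices of $\pi,s,s'$, which proves the claim.

Fix an identification for which the classes are disjoint, and let $\mathcal Y^*=\bigcup_{\pi\in\Gamma}\pi\mathcal Y$. This is a projection base. It is a block design because it is invariant under $\Gamma$. Also $\log|\Gamma|=o(L)$, so $\alpha(\mathcal Y^*)\to\alpha$.

The function $N$ for $\mathcal Y^*$ is a maximum of $|\Gamma|$ functions, each $\sqrt n$-Lipschitz and each with Gaussian mean $\tau nG(\mathcal Y)$. Gaussian concentration gives

$$0\le G(\mathcal Y^*)-G(\mathcal Y)\le\frac{\sqrt{2n\log|\Gamma|}}{\tau n}\le\sqrt{\frac{2\log n}L}\to0.\qquad\square$$

**Remarks.**

- The two ends of the interval have simple descriptions. The value $\alpha$ corresponds to $\beta=\alpha$, $\gamma=1$: part of each block is fixed and the rest ranges freely. The value $\sqrt\alpha$ corresponds to $\beta=1$, $\gamma=\alpha$: the whole block varies within a small pool.
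- The prime power case includes binary data, $\mathcal X=\mathbb Z_2^k$.
- The error $\delta(m)$ tends to zero slowly, so the lower bound is not a numerical guide for small $m$. We have not determined the exact limit for a general fixed $m$. When $\alpha=0$, Theorem 4.1 says only that $D(f)=o_p(\sqrt{L/b})$.

## Appendix: Passing to Gaussian noise

We prove Proposition 2.2. The comparison of maxima is Lindeberg's method, as used by Chatterjee [7].

In the simplex model, write $f=X/S$, where the $X_x$ are independent standard exponential variables with sum $S$. In the sampling model, take an infinite sequence of independent uniform points, and let $f$ come from the first $b$ of them. Let $X$ record the counts among the first $S$ points, where $S$ is an independent Poisson variable with mean $b$. The $X_x$ are then independent Poisson variables.

In both models each $X_x$ has mean and variance $b/n$, and

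$$\mathbf E\|f-X/b\|_1=\mathbf E|S/b-1|\le b^{-1/2}.$$

Put $\xi_x=(X_x-b/n)/\sqrt{b/n}$. The function $N$ is positively homogeneous and is $1$-Lipschitz for the $\ell_1$ norm. Since $D(f)=N(f-\frac1n\mathbf 1)$,

$$\mathbf E\big|D(f)-N(\xi)/\sqrt{nb}\big|\le b^{-1/2}.$$

The Efron–Stein inequality [6] gives $\operatorname{var}N(\xi)\le n$. The first assertion follows with $G'=\mathbf EN(\xi)/\sqrt{2nL}$.

For the second assertion, $\mathbf E\xi_x^4$ equals $9$ in the simplex model and $3+n/b$ in the sampling model. So in both models $\mathbf E|\xi_x|^3\le3\rho$, where $\rho=\sqrt{n/\min(n,b)}\ge1$. Since $m\le L$ and $\alpha(\mathcal Y)\le2$, we also have $\log|V|\le3L$.

For $\lambda>0$, let

$$N_\lambda(z)=\frac1\lambda\log\sum_{v\in V}e^{\lambda\langle v,z\rangle}.$$

Then $0\le N_\lambda-N\le3L/\lambda$. The third derivative of $N_\lambda$ in any one coordinate is $\lambda^2$ times the third cumulant of a $\pm1$ valued variable, so it is at most $\lambda^2$ in absolute value.

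Replace the coordinates of $\xi$ by those of $Z$ one at a time. The first two moments agree, so Taylor's formula gives

$$|\mathbf EN(\xi)-\mathbf EN(Z)|\le3L/\lambda+C\lambda^2\rho n.$$

Take $\lambda=(L/(\rho n))^{1/3}$ and divide by $\sqrt{2nL}$. This yields

$$|G'-G(\mathcal Y)|\le C\rho^{1/3}\Big(\frac Ln\Big)^{1/6}=C\Big(\frac L{\min(n,b)}\Big)^{1/6}.\qquad\square$$
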